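# The O(n) matrix model at its one-cut critical points: universal eigenvalue statistics and the double scaling limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(n)$ matrix model has a sequence of critical points at which its eigenvalues reach the origin. We study the individual eigenvalues there for every real $-2<n<2$. We assume a polynomial potential whose limiting density has one cut, ending at the origin, and is regular elsewhere. At a critical point of any order, and for all real values of the scaling couplings, we prove that the rescaled smallest eigenvalues converge to a point process which does not otherwise depend on the potential. This holds for every Dyson index $\beta>0$, with a polynomial error bound.

For the hermitian model we also prove that the free energy, minus a quadratic polynomial, has a universal double scaling limit for all real couplings. At the dense and dilute points this limit has the predicted string susceptibility exponents. The smoothed fluctuations of the limiting process are gaussian, with a covariance depending only on $n$.

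---

The density of eigenvalues of a large random matrix depends on the potential, whereas their correlations largely do not. Brézin and Zee [2] showed this for one hermitian matrix, both at the scale of the level spacing and, after smoothing, at long distance. Eynard [1] carried the calculation to two coupled matrices and proposed the $O(n)$ model as a further case. One question behind that work is whether a model with more critical points still has universal eigenvalue statistics.

For the $O(n)$ model the question is sharpest at the origin. The model describes loops on a random surface [3]. Its own critical points occur when the eigenvalues reach zero, and their exponents vary continuously with $n$ [4,5]. The formal topological expansion is known [6], and away from criticality such expansions have been made rigorous [7]. They do not describe the double scaling window, where finitely many eigenvalues matter and all genera contribute equally.

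To our knowledge, the microscopic limit had been obtained only for special values of $n$.

- For $n=0$ one has the Bessel process [8], its transition to a soft edge [9], and its analogue for general $\beta$ [10].
- For $n=1$ with a linear potential, the model is Pfaffian [11].
- For $n=-1$ it is a Muttalib–Borodin ensemble [12].

These results rest on determinants, Pfaffians or bidiagonal matrices, which are not available for general $n$.

Here we construct the limit and prove its universality for all $-2<n<2$, at all one-cut critical points with polynomial potential that are regular away from the origin. The proof uses a monotonicity: moving one eigenvalue to the right increases the force on every other. We first compare the model with the circular ensemble, which locates the eigenvalues to within $O(\log N)$ spacings. We then compare two $O(n)$ models with each other. In the second section, loop equations give the free energy and the smoothed correlations of the hermitian model.

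Several ingredients are borrowed. The comparison inequality is that of Holley and Preston [13]. Conditioning on distant eigenvalues is used by Erdős and Yau [14], and smooth changes of variables in [15]. Barriers built from tilted limit shapes appear in work on random tilings [16]. Allowing the density to be negative in the scaling window is an idea of Claeys and Kuijlaars [17]. The passage from loop equations to gaussian fluctuations follows Johansson [18].

## 1. The eigenvalues of the O(n) model

The model consists of a positive hermitian $N\times N$ matrix $M$ and $n$ hermitian matrices $A_k$, with weight $\exp[-N\,{\rm tr}(V(M)+M\sum A_k^2)]$. Put
$$c=n/2=\cos\pi b,\quad 0<b<1,\qquad w(\lambda,\mu)=\log|\lambda-\mu|-c\log(\lambda+\mu).$$
Integration over the $A_k$ gives the case $\beta=2$, $\alpha=-c$ of the law
$$\frac1Z\prod_{i<j}e^{\beta w(\lambda_i,\lambda_j)}\prod_i\lambda_i^\alpha e^{-\beta NV(\lambda_i)/2},\qquad 0<\lambda_1<\dots<\lambda_N<\Lambda. \tag{1.1}$$
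We allow any $\beta>0$, $\alpha>-1$ and cutoff $1<\Lambda\le\infty$.

We choose the unit of length so that the cut is $[0,1]$. The saddle point equation is
$$\frac{d}{d\lambda}\int_0^1w(\lambda,\mu)\rho(\mu)\,d\mu-\frac12V'(\lambda)=0,\qquad 0<\lambda<1. \tag{1.2}$$
For every real polynomial $V$, Appendix 1 gives a solution $\rho_V$, linear in $V$ and not necessarily positive. For $\lambda<1$ it has a convergent expansion
$$F_V(\lambda)=\int_0^\lambda\rho_V=\sum_{k\ge1}a_k(V)\lambda^{s_k},\qquad (s_1,s_2,\dots)=(b,\ 2-b,\ 2+b,\ 4-b,\dots).$$
Moreover $\rho_V=\sqrt{1-\lambda}\,\hat\rho_V$ with $\hat\rho_V$ analytic on $(0,\infty)$. For $\lambda>1$, the left side of (1.2) equals $-\pi\sqrt{\lambda-1}\,\hat\rho_V$.

We call $V$ **critical of order $m$** if:

1. $F_V(1)=1$ and $\hat\rho_V>0$ on $(0,1]$;
2. $V(\lambda)/2-\int w(\lambda,\mu)\rho_V(\mu)d\mu$ is strictly larger for $1<\lambda\le\Lambda$ than on $[0,1]$;
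3. $a_m(V)$ is the first nonzero coefficient.

The first two conditions are the usual regular one-cut assumptions. The case $m=1$ is the generic hard edge, $m=2$ is the dense point, and $m=3$ is the dilute point. Every order occurs (Appendix 1). We write $\kappa=s_m$ and $\kappa'=s_{m+1}>1$.

Let $V_N\to V$ be polynomials of bounded degree, at most $\deg V$ if $\Lambda=\infty$, with $F_{V_N}(1)=1$. We consider (1.1) with potential $V_N$. The microscopic variable $x$ and the couplings $t_1,\dots,t_{m-1}$ are
$$x=X\lambda,\qquad X=(Na_m(V_N))^{1/\kappa},\qquad t_k=Na_k(V_N)X^{-s_k}.$$
The couplings may have either sign. We set
$$H(x)=x^\kappa+\sum_{k<m}t_kx^{s_k}.$$
Laws of sequences $(x_i)$ are compared in the Wasserstein distance associated with
$$d(x,x')=\sum_i i^{-2}\left|\frac1{1+x_i}-\frac1{1+x_i'}\right|,$$
where $x_i=\infty$ for $i>N$.

**Theorem 1.** *Fix $n,\beta,\alpha$ and $m$. There are laws ${\bf P}_t$ on sequences $0<x_1\le x_2\le\cdots\to\infty$, continuous in $t\in\mathbb R^{m-1}$, with the following properties for every $V$ critical of order $m$ and every sequence $V_N$ as above.*

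*(i) If the couplings $t^{(N)}$ of $V_N$ are bounded, the law of $(X\lambda_i)$ is at distance $O(N^{-\gamma})$ from ${\bf P}_{t^{(N)}}$, where $\gamma=\gamma(b,m)>0$.*

*(ii) If $t^{(N)}\to t$, all correlation measures of the points $X\lambda_i$ converge vaguely to those of ${\bf P}_t$.*

*(iii) Almost surely under ${\bf P}_t$, $H(x_i)=i+O(\log i)$. In particular, different pairs $(m,t)$ give mutually singular laws.*

For later use we let the couplings grow slowly in the proof:
$$T:=1+\sum_{k<m}|t_k|^{\kappa/(\kappa-s_k)}\le N^\varepsilon .$$
The exponent $\gamma>0$ may decrease from line to line. The exponent $\varepsilon=\varepsilon(b,m)$ is chosen last, small enough to absorb the powers of $T$ that occur. Estimates hold for large $N$, uniformly over sets of potentials shrinking to $V$.

### 1.1 Forces and a comparison principle

Let $h$ be the counting function of the eigenvalues, and let $H_N=NF_{V_N}(\min(\lambda,1))$. We regard both as functions of $\lambda$, of $x$, or of $u=\log x$, as convenient.

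A signed measure $d\eta$ exerts the force
$$f_\eta(x)=x\frac d{dx}\int w(x,y)\,d\eta(y)={\rm p.v.}\!\int g(y/x)\,d\eta(y),\qquad g(\xi)=\frac1{1-\xi}-\frac c{1+\xi}.$$
This does not depend on the unit of length. Since $|c|<1$, the function $g$ increases on $[0,1)$ and on $(1,\infty]$, with
$$g(\xi)\ge1-c\quad(\xi<1),\qquad g(\xi)\le-\frac{1-|c|}{\xi-1}\quad(\xi>1),\qquad g(\infty)=0. \tag{1.3}$$
The function $\Gamma(u)=g(e^{-u})$ is $1/u$ plus a smooth function near $0$, and its derivatives are $O(e^{-|u|})$ at infinity. Hence
$$\sup|f_\eta|\le C\big(\|\partial_u\eta\|_{L^1}+\|\partial_u\eta\|_{C^{1/4}}\big), \tag{1.4}$$
$$|f_\eta(x)|\le Cx\int|\eta(y)|\frac{dy}{y^2}\qquad\text{if $\eta=0$ on }(0,2x). \tag{1.5}$$
For $0<{\rm Re}\,s<1$, two beta integrals give
$$f_{x^s}=\Upsilon(s)x^s,\qquad \Upsilon(s)=\pi s\,\frac{\cos\pi s-c}{\sin\pi s}. \tag{1.6}$$
In particular $\Upsilon(b/2)>0$.

We write $\|\Phi\|_{BV}$ for the supremum norm plus the total variation. We fix a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

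**Lemma.** *Let $p,p'$ be probability densities, positive and $C^1$ on open convex sets $\Omega,\Omega'$ and zero elsewhere. Suppose that $z\wedge y\in\Omega$ and $z\vee y\in\Omega'$ whenever $z\in\Omega$, $y\in\Omega'$. Suppose also that*
$$\partial_i\log p(z)\le\partial_i\log p'(y)\qquad\text{whenever } z\le y,\ z_i=y_i. \tag{1.7}$$
*Then $p$ and $p'$ can be coupled so that $z\le y$ coordinatewise.*

*Proof.* The Holley–Preston theorem [13] gives this conclusion provided that
$$p(z\wedge y)p'(z\vee y)\ge p(z)p'(y)\qquad\text{for all } z,y.$$
Move linearly from $z\wedge y$ to $z$, and simultaneously from $y$ to $z\vee y$. The first point stays below the second. The coordinates which move are increasing and are equal in the two points. By (1.7), $\log p'-\log p$ does not decrease along the way, which is the required inequality. ∎

### 1.2 Rigidity

Call a positive function $\varphi$ *$A$-regular* if $|\lambda\varphi'|+|\lambda^2\varphi''|\le A\varphi$. Since $H_N$ need not increase near the origin, we allow a correction $\Delta$.

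**Proposition 1.** *Fix $A\ge1$. Let $\Delta$ be smooth on $(0,\infty)$, with $\Delta(0)=0$, and constant for $\lambda\ge1/4$. Assume that $H_N'+\Delta'$ is $A$-regular on $(0,1/2]$, and that for some $0\le D\le\sqrt N$,*
$$|\Delta(\infty)|\le D,\qquad f_\Delta\ge-D\ \text{ everywhere},\qquad f_\Delta\le D\ \text{ where }H_N+\Delta\ge D.$$
*Then, with probability at least $1-N^{-A}$,*
$$\sup|h-H_N-\Delta|\le C_0D+C\log N.$$
*Here $C_0$ depends only on $n$.*

*Proof.* Fix $1<L<\min(\Lambda,2)$ such that $\hat\rho_V>0$ on $[1,L]$. By Appendix 2 we may condition on $\lambda_N<L$.

*The reference ensemble.* Take the circular $\beta$-ensemble of $\mathcal N=10N$ points on a circle of length $\mathcal N$. Lift it to an increasing sequence with $y_{j+\mathcal N}=y_j+\mathcal N$, and fix the rotation by $y_{-2N}=-2N$. The logarithmic derivative of its density in $y_j$ is $\beta e_j$, where
$$e_j=\sum_{k\ne j\ {\rm mod}\ \mathcal N}\frac\pi{\mathcal N}\cot\frac{\pi(y_j-y_k)}{\mathcal N}.$$
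Let $\mathcal B_r$ be the event that $|y_j-j|<r$ for all $j$. By Appendix 3, it has probability at least $1-N^{-A-2}$ for an integer $r\asymp\log N$.

*A smooth profile.* Let $q$ be a constant multiple of $r$, chosen below. Define
$$N\zeta^{3/2}=q,\qquad \omega(\lambda)=\frac1{|\lambda-1|+\zeta},\qquad P_\zeta(\lambda)=\frac{\zeta}{\pi(\lambda^2+\zeta^2)}.$$
For a large constant $B$, define $G$ by $G(0)=0$ and
$$G'=\chi\Big(\frac{1-\lambda}\zeta\Big)(H_N'+\Delta')+q\,\chi(4\lambda)\Big[P_\zeta(\lambda-1)+B^{5/4}P_{B\zeta}(\lambda-1-B\zeta)\Big].$$
Then $G'>0$ and $|G-H_N-\Delta|\le Cq$. The first cutoff acts where $H_N'\asymp qP_\zeta$. Therefore, on $(0,3]$,
$$|G''|\le C(\omega/\lambda)G',\qquad |G'''|\le C(\omega/\lambda)^2G', \tag{1.8}$$
with $C$ independent of $q$.

The first cutoff and the first Poisson kernel together change the force by $O(q\omega)$, with a constant independent of $B$. The second Poisson kernel contributes
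$$B^{5/4}q\left[\frac{\lambda-1-B\zeta}{(\lambda-1-B\zeta)^2+B^2\zeta^2}+O(1)\right].$$
For $\lambda\le1+B\zeta/2$, the main term is at most $-B^{1/4}q\omega/5$. For $1+B\zeta/2\le\lambda<L$, it is $O(B^{5/4}q\omega)$, while
$$f_{H_N}-\tfrac12N\lambda V_N'\le-c_1N\sqrt{\lambda-1}\le-c_1(B/2)^{3/2}q\omega .$$
We can thus fix $B$ so that $\mathcal R=f_G-\frac12N\lambda V_N'-f_\Delta$ satisfies
$$\mathcal R\le-q\omega+Cq\ \text{ on }(0,L),\qquad \mathcal R\ge-Cq\omega\ \text{ on }(0,1). \tag{1.9}$$

*The force of the transported points.* Suppose that $\mathcal B_{2r}$ holds and that $y_j=G(\lambda)$ with $0<\lambda<L$. We claim that
$$\sum_{k\ne j,\ 0<y_k<G(\infty)}g\big(G^{-1}(y_k)/\lambda\big)=\lambda G'(\lambda)e_j+f_G(\lambda)+O(r\omega(\lambda)). \tag{1.10}$$
On the period $[-2N,8N)$, consider
$$\Phi(y)=g\big(G^{-1}(y)/\lambda\big){\bf 1}_{0<y<G(\infty)}-\lambda G'(\lambda)\frac\pi{\mathcal N}\cot\frac{\pi(y_j-y)}{\mathcal N}.$$
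The two poles cancel. Where $|G^{-1}(y)-\lambda|\le\lambda/(8\omega)$, Taylor's formula and (1.8) bound $\Phi$ and its variation by $C\omega$. Elsewhere each of the two terms is $O(\omega)$ and is monotone on a bounded number of intervals. So $\|\Phi\|_{BV}\le C\omega$.

The integral of $\Phi$ is $f_G(\lambda)$. The counting function of the $y_k$ differs from $y$ by at most $2r+1$. Integration by parts gives (1.10).

In the variables $z_i=G(\lambda_i)$, the density $p$ of our model satisfies, with $\lambda=\lambda_i$,
$$\lambda G'(\lambda)\,\partial_i\log p=\beta\Big[\sum_{k\ne i}g(\lambda_k/\lambda)-\tfrac12N\lambda V_N'(\lambda)\Big]+O(\omega). \tag{1.11}$$

*Upper barrier.* Let $J_0=C_1D+C_2q$, and let $J$ be an integer in $[J_0,2N]$. Condition our model on
$$E_J=\{z_i<i+J+2r\text{ for all }i\}.$$
Compare it with $(y_{i+J})_{1\le i\le N}$, conditioned on $\mathcal B_{2r}$ and on the other points of the circle. The supports satisfy the hypothesis of the Lemma, because $y_{J+1}>0$ and $y_{N+J+1}>G(\infty)$.

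Suppose that $z_k\le y_{k+J}$ for all $k$, with equality at $k=i$. By monotonicity of $g$, the sum in (1.11) is at most the sum in (1.10) with the indices $k\le J$ removed. At least $J-2r$ terms are removed, and each is at least $1-c$. Also $G(\lambda)\ge J-2r$, so $f_\Delta(\lambda)\le D$. Therefore
$$\frac{\lambda G'}{\beta}\big(\partial_i\log p-\beta e_{i+J}\big)\le D-q\omega+Cq+Cr\omega-(1-c)(J-2r).$$
Choose first $q/r$ large, then $C_1=C_1(n)$ and $C_2$. The right side is then negative.

The Lemma, averaged over the conditioned points, gives
$$\mathbb P(E_{J-1}\mid E_J)\ge\mathbb P(\mathcal B_r\mid\mathcal B_{2r})\ge1-N^{-A-2}.$$
The event $E_{2N}$ is certain. Decreasing $J$ step by step, we obtain $z_i\le i+J_0+2r$ for all $i$, outside probability $O(N^{-A-1})$.

*Lower barrier.* For $J_0\le J\le N$, condition on $z_i>i-J-2r$ for all $i$, and compare with $(y_{i-J})_{1\le i\le N}$. The supports are compatible because $y_{-J}<0$ and $y_{N-J}<G(1)$. At a contact we have $\lambda<1$.

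The sum in (1.11) now exceeds the sum in (1.10) for two reasons.

- At least $J-2r$ eigenvalues are matched with points $y_k\le0$. Each contributes at least $1-c$.
- The points with $k>N-J$ have no partner, and their terms in (1.10) are negative. At least $J-D-Cq$ of them lie below $G(1)$. By (1.3), each of these terms is at most $-(1-|c|)\lambda\omega$.

Since $1+\lambda\omega\ge\omega$, the total gain exceeds $D+C(q+r)\omega$ when $C_1,C_2$ are large. By (1.9), the Lemma applies in the opposite direction. We start at $J=N$ and descend as before.

Thus $|G(\lambda_i)-i|\le J_0+2r$ for all $i$. Together with $|G-H_N-\Delta|\le Cq$ and $|\Delta(\infty)|\le D$, this proves the proposition. ∎

From now on we use the variable $x$. Let $x_0\ge4$ be a large multiple of $T^{1/\kappa}$, and put $\chi_0(x)=\chi(x/x_0)$. On $[x_0/2,X/2]$, both $H'$ and $H_N'$ are regular and comparable to $x^{\kappa-1}$.

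Take $\Delta'=(1-\chi_0)(\kappa x^{\kappa-1}-H_N')$. By (1.4), Proposition 1 applies with $D=CT$. For any fixed $A$ we obtain
$$\mathbb P\big(\sup|h-H_N|>K\big)\le N^{-A},\qquad K=C(T+\log N). \tag{1.12}$$

### 1.3 Comparison of two models

**Proposition 2.** *Consider two models as above, of sizes $N$ and $N'\in[N/2,2N]$, with the same $n,\beta,\alpha,m$ and $t$. Their potentials and cutoffs may otherwise differ. They can be coupled so that, outside probability $N^{-\gamma}$,*
$$x_i\le(1+N^{-\gamma})x_i'\qquad\text{for all }i\le N^\gamma .$$

*Proof.* Set
$$Y=N^{1/\kappa-1/\kappa'},\qquad N_1=\lfloor H(Y)\rfloor,\qquad \delta=Y^{-b/4},\qquad H^Y(x)=H(\min(x,Y)).$$
In both models, for $x\le2Y$,
$$H_N-H=O\big((x/Y)^{\kappa'}\big), \tag{1.13}$$
and the same bound holds for derivatives in $u$.

*Conditioning.* Let $G_0$ be the primitive of $\chi_0H'+(1-\chi_0)\kappa x^{\kappa-1}$ vanishing at $0$. It is increasing, and $|G_0-H|\le CT$. By (1.12), outside probability $O(N^{-A})$ each model has two properties:

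- $|G_0(x_i)-i|<CK$ for $i\le N_1+1$;
- the counting function of the outer eigenvalues, those with $i>N_1$, is within $CK$ of $(H_N-H_N(Y)){\bf 1}_{x>Y}$.

Condition on these properties and on the outer eigenvalues. The inner eigenvalues of the two models then lie in the same box, and are bounded above by $x_{N_1+1}$ and $x'_{N_1+1}$ respectively. Both bounds are $Y(1+o(1))$.

By (1.2), the force of the potential is $-f_{H_N}$. Using (1.5), (1.13) and $\kappa'>1$, we find that the potential and the outer eigenvalues together exert, in either model, the force
$$-f_{H^Y}(x)+O(Kx/Y),\qquad x\le Y/4. \tag{1.14}$$

*A small deformation.* Let $S$ be the identity for $x\le x_0$. For larger $x$, define $S(x)$ close to $x$ by
$$H(S(x))=H(x)-\delta\chi_0(x)x^{b/2}.$$
Then $\log S(e^u)=u-\psi(u)$, with $\psi\ge0$ and $\|\psi\|_{C^3}\le C\delta$.

Let $p$ be the density of $(\log S(x_i))_{i\le N_1}$ and $p'$ that of $(\log x_i')_{i\le N_1}$. We have $S(x)\le x$. We also have $S(x_{N_1+1})<x'_{N_1+1}$, because $\delta Y^{b/2}\gg K$. So the supports satisfy the hypothesis of the Lemma.

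*The force at a contact.* Suppose that $S(x_j)\le x_j'$ for all $j\le N_1$, with equality at $i$. Write $x=x_i=e^u$. The common box gives $|H(x)-H(S(x))|\le CK$, so that
$$x\le CK^{2/b}Y^{1/2}=o(Y).$$
Replacing each $x_j$ by $S^{-1}(x_j')$ increases the force on $x$. We are therefore led to
$$\Phi(y)=g\big(S^{-1}(y)/x\big)-(1-\psi'(u))\,g\big(y/S(x)\big).$$
With $y=S(e^{u'})$, this equals
$$\Gamma(u-u')-(1-\psi'(u))\,\Gamma\big(u-u'-\psi(u)+\psi(u')\big).$$
The pole of $\Gamma$ contributes $-\partial_u\log\big[1-\frac{\psi(u)-\psi(u')}{u-u'}\big]$. It follows that $|\partial_{u'}\Phi|\le C\delta e^{-|u-u'|}$. Moreover $\Phi(\infty)=0$, and if $x\le1$ then $\Phi$ vanishes on $(0,x_0)$. Hence
$$\|\Phi\|_{BV}\le C\delta\min(x,1).$$

The counting function of the inner points $x_j'$ is within $CK$ of $H^Y$. Thus
$$\sum_{j\ne i}\Phi(x_j')=f_{H^Y\circ S}(x)-(1-\psi')f_{H^Y}(S(x))+O\big(K\delta\min(x,1)\big).$$
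The Jacobian and the factor $x^\alpha$ contribute $O(\delta)$ to the difference of the logarithmic derivatives, and nothing for $x\le x_0$. Adding (1.14), we get
$$\frac{1-\psi'}\beta\big(\partial_i\log p-\partial_i\log p'\big)\le f_{H^Y\circ S-H^Y}(x)+CK\frac xY+CK\delta\min(x,1). \tag{1.15}$$

The function $H^Y\circ S-H^Y$ equals $-\delta\chi_0x^{b/2}$ on $(0,Y]$ and is $O(\delta x^{b/2})$ beyond. By (1.5), the first two terms on the right of (1.15) amount to
$$-\delta f_{\chi_0x^{b/2}}(x)+O\big(\delta Y^{b/2-1}x\big).$$
For $x\le1$ this is $O(\delta x)$. For $1\le x=o(Y)$, (1.4) and (1.6) bound it above by
$$-\tfrac12\Upsilon(b/2)\,\delta x^{b/2}+CK\delta .$$
Consequently (1.15) is at most $CK\delta\,x\,{\bf 1}_{x\le x_*}$, where $x_*=(CK)^{2/b}$.

*The first few eigenvalues.* Choose a nonincreasing $C^1$ function $\varphi$, with $0\le\varphi\le2x_*$, which has slope $-1$ on $[0,x_*]$ and vanishes beyond $2x_*$. Multiply $p'$ by $\exp[-C'K\delta\sum_j\varphi(x_j')]$ and normalize. For $C'$ large, (1.7) now holds at every contact.

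At most $K^C$ points lie below $2x_*$, so this changes $p'$ by at most $\delta K^C$ in total variation. The Lemma therefore gives $S(x_i)\le x_i'$ for all $i\le N_1$, outside probability $\delta K^C+O(N^{-A})$. Since $S(x)\ge e^{-C\delta}x$, the proposition follows. ∎

### 1.4 Large N limit

Proposition 2 also holds with the two models exchanged. Let $\varphi$ be bounded and increasing. Under the coupling of the proposition,
$$\mathbb E|\varphi(x_i)-\varphi(x_i')|=2\,\mathbb E\big(\varphi(x_i)-\varphi(x_i')\big)_++\mathbb E\varphi(x_i')-\mathbb E\varphi(x_i).$$
This coupling bounds the first term, and the reverse coupling bounds the rest.

Taking $\varphi=x/(1+x)$ shows that the two laws are at distance $O(N^{-\gamma})$. Taking $\varphi=\min(x,R)$, and bounding the number of terms by (1.12), gives
$$\mathbb E\int_0^R|h-h'|\,dx\le R^CN^{-\gamma}\qquad(1\le R\le N^\gamma), \tag{1.16}$$
where $h'$ is the counting function of the second model.

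We need one family of potentials that exists for all large $N$ and all $t$. Appendix 1 provides a critical $V$ of order $m$ and degree $m+1$. It also provides polynomials $W_k$ of no larger degree, with $F_{W_k}(1)=0$ and $a_l(W_k)=\delta_{kl}$ for $l\le m$. The potential
$$V_{N,t}=V+\frac1N\sum_{k<m}t_k\,(Na_m(V))^{s_k/\kappa}\,W_k \tag{1.17}$$
then has couplings exactly $t$. We call this the reference family.

Along $N=2^j$ the errors are summable. The laws of the reference family therefore converge on the compact space of nondecreasing sequences in $[0,\infty]$. Call the limit ${\bf P}_t$. The convergence is locally uniform in $t$, so ${\bf P}_t$ is continuous in $t$. Any other model can be compared with a reference model of comparable size and the same couplings. This proves (i).

Summing the one-sided estimates gives, for $i\le N^\gamma$ and $a>0$,
$$\mathbb P_N\big(x_i\le ae^{-CN^{-\gamma}}\big)-CN^{-\gamma}\le{\bf P}_t(x_i\le a)\le\mathbb P_N\big(x_i\le ae^{CN^{-\gamma}}\big)+CN^{-\gamma}.$$
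Hence the limiting points are positive and finite. Now take $N$ to be a large power of $i$ and use (1.12) and (1.13). We find $|G_0(x_i)-i|\le C\log i$ outside probability $O(i^{-2})$. The Borel–Cantelli lemma proves (iii).

Finally, let $\varphi\ge0$ be Lipschitz with compact support in $[0,\infty)$, and let $t$ be bounded. By (1.12) and (1.16), any fixed moment of $\sum\varphi(x_i)$ differs between two compared models by at most $(\log N)^CN^{-\gamma}$. These moments are thus bounded uniformly in $N$. Uniform integrability and (i) give (ii). Theorem 1 is proved. ∎

### 1.5 Conclusions

For fixed $n,\beta,\alpha$, each order $m$ defines a universality class with exactly $m-1$ parameters. The mechanism is the inequality $\Upsilon(s)>0$ for $0<s<b$. Because of it, an error in the counting function at a large scale loses a power of that scale before it affects the first eigenvalues. By (1.12) such errors are only logarithmic.

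## 2. The free energy and the smoothed correlations

We now take the hermitian model, $\beta=2$ and $\alpha=-c$.

**Theorem 2.** *Let $V$ be critical of order $m\ge2$. Let $W_1,\dots,W_{m-1}$ be any polynomials, of degree at most $\deg V$ if $\Lambda=\infty$, with $F_{W_k}(1)=0$ and $a_l(W_k)=\delta_{kl}$ for $l<m$. Let $Z_N(t)$ be the partition function for the potential (1.17). There are polynomials $Q_N$ of degree at most two such that*
$$\log Z_N(t)-Q_N(t)\longrightarrow\mathcal F(t),$$
*locally uniformly on $\mathbb R^{m-1}$, together with the first derivatives. The $C^1$ function $\mathcal F$ depends only on $n$ and $m$.*

*For $m=2$, and for $m=3$ with $t_2=0$, there is $C_{n,m}>0$ such that, as $t_1\to-\infty$,*
$$\mathcal F\sim-C_{n,m}|t_1|^{2-\gamma_{\rm str}},\qquad \gamma_{\rm str}=\begin{cases}-b/(1-b),&m=2,\\-b,&m=3.\end{cases}$$

These are the exponents predicted by the planar solution [3,4].

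**Theorem 3.** *Fix any $m\ge1$ and $t$. Let $\varphi$ be real and smooth, with compact support in $(0,\infty)$, and put $\hat\varphi(p)=\int\varphi(e^u)e^{-ipu}du$. Under ${\bf P}_t$, as $R\to\infty$,*
$$\sum_i\varphi(x_i/R)-\int\varphi(x/R)\,dH(x)$$
*converges in law to a centred gaussian of variance*
$$\sigma^2=\frac1{4\pi^2}\int_{\mathbb R}|\hat\varphi(p)|^2\,\frac{p\sinh\pi p}{\cosh\pi p-n/2}\,dp .$$

### 2.1 The loop equation

Write $\tilde h=h-H_N$, $U(x)=NV_N(x/X)/2$ and $U_\eta(x)=\int w(x,y)d\eta(y)$. Let $v=x\psi$ be smooth with compact support in $(0,\Lambda X)$, and set
$$k(x,y)=\frac{v(x)-v(y)}{x-y}-c\,\frac{v(x)+v(y)}{x+y},\qquad L_v(x)=\int k(x,y)\,dH_N(y)-v(x)U'(x).$$
Integrate by parts along $\sum v(x_i)\partial_i$. The divergence of this field and the factor $\prod x_i^{-c}$ supply exactly the diagonal terms $k(x_i,x_i)$. When we expand around $H_N$, the deterministic term vanishes by (1.2). For a bounded smooth observable $O$ with bounded derivatives, we obtain
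$$\mathbb E\Big[O\Big(\iint k\,d\tilde h\,d\tilde h+2\int L_v\,d\tilde h\Big)+\sum_iv(x_i)\partial_iO\Big]=0. \tag{2.1}$$

Since $k=v(x)\partial_xw+v(y)\partial_yw$, equation (1.2) also gives
$$L_v=-U_\eta\ \text{ on }(0,X),\qquad \eta=vH_N'. \tag{2.2}$$
If $v$ is supported in $(0,X)$, this holds for all $x>0$.

In logarithmic variables, $k=(1-c)\psi(u')+(\psi(u)-\psi(u'))\Gamma(u-u')$. Hence
$$|\partial_u\partial_{u'}k|\le Ce^{-|u-u'|}\big(\|\psi\|_{C^3[u-1,u+1]}+\|\psi\|_{C^3[u'-1,u'+1]}\big). \tag{2.3}$$

### 2.2 The double scaling limit

Fix $j<m$ and write $s=s_j$. For any model of Section 1, define
$$\Xi_j=-X^s\,\mathbb E\int W_j(\lambda)\,d\tilde h,\qquad \eta(x)=X^sF_{W_j}(x/X).$$
On $(0,X)$, the function $X^sW_j$ equals $2U_\eta$ up to a constant.

Take $v=\chi_0\eta/H_N'$. Since $F_{W_j}(1)=0$, this ratio is analytic across $x=X$. Continue it up to $LX$ and cut it off slightly beyond. Then $\psi$ and its derivatives in $u$ are $O(x^{s-\kappa})$, and they vanish for $x\le x_0$.

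By (2.2) and analytic continuation, on $(0,LX)$ we have
$$2L_v=-X^sW_j+2U_{(1-\chi_0)\eta}+{\rm const}.$$
Apply (2.1) with $O=1$. By Appendix 2, up to an exponentially small error,
$$\Xi_j=-\,\mathbb E\iint\partial_u\partial_{u'}k\ \tilde h(u)\tilde h(u')\,du\,du'+2\,\mathbb E\int f_{(1-\chi_0)\eta}\,\tilde h\,du. \tag{2.4}$$

Both kernels in (2.4) are bounded by $K^C$. Their $L^1$ mass outside the window $1/R\le x,y\le R$ is at most $K^CR^{-\gamma}$. For the first kernel this follows from (2.3) and $s<\kappa$. The second kernel is $O(K^C\min(x^b,x^{-1}))$.

Inside the window,
$$\eta=x^s\big(1+O((x/X)^{\kappa-s})\big),\qquad H_N'=H'\big(1+O((x/X)^{\kappa'-\kappa})\big)\quad(x\ge x_0),$$
with the same bounds for derivatives. We may therefore form the kernels from $x^s$ and $H$, at a cost $O(N^{-\gamma})$ in (2.4). They then depend on the potential only through $t$.

Take $R$ to be a small power of $N$. Equations (1.12), (1.13) and (1.16) show that $\Xi_j$ differs by $O(N^{-\gamma})$ between the two models of Proposition 2. Summing along the reference family, we obtain a continuous universal function $\Phi_j$ such that
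$$\Xi_j=\Phi_j(t)+O(N^{-\gamma})\qquad(T\le N^\varepsilon). \tag{2.5}$$

For the family in Theorem 2, define $Q_N$ by $Q_N(0)=\log Z_N(0)$ and
$$\partial_jQ_N=-N(Na_m(V))^{s_j/\kappa}\int W_j\,\rho_{V_{N,t}}.$$
These expressions are affine in $t$. They form a gradient, because $\int W_j\rho_{W_l}=2\iint w\,\rho_{W_j}\rho_{W_l}$ is symmetric in $j$ and $l$.

The couplings of $V_{N,t}$ tend to $t$, and $X^\kappa\sim Na_m(V)$. So (2.5) gives
$$\partial_j(\log Z_N-Q_N)\to\Phi_j$$
locally uniformly. This proves the first part of Theorem 2.

### 2.3 The planar limit

Let $m=2$ or $3$. Appendix 1 constructs $H_*=x^\kappa-ax^b$, with $a>0$, and a correction $\Delta_*$ which is $O(x^{-b})$ at infinity, together with its derivatives in $u$. They have two properties:

- $H_*+\Delta_*$ vanishes on $(0,1]$ and has a positive density on $(1,\infty)$, with a square root edge;
- $f_{\Delta_*}$ is positive on $(0,1)$ and vanishes on $[1,\infty)$.

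Put $t_1=-a\ell^{\kappa-b}$, so that $H(x)=\ell^\kappa H_*(x/\ell)$ and $T\asymp\ell^\kappa$. Take $N=\lceil T^{1/\varepsilon}\rceil$, and let $x_0$ be a fixed large multiple of $\ell$.

Fix $\vartheta>0$. Smooth the density of $H_*+\Delta_*$ near $1$. Add to it a small multiple of $x^{\kappa-1}$, cut off beyond $x=2$. Finally, cut $\Delta_*$ off far away. By (1.4), this can be done while changing $\Delta_*$ and its force by at most $\vartheta$. After rescaling, Proposition 1 applies with $D=2\vartheta\ell^\kappa$. It gives
$$\sup_x|\tilde h(x)-\ell^\kappa\Delta_*(x/\ell)|\le C\vartheta\ell^\kappa+C_\vartheta\log N$$
outside a negligible event.

Insert this in (2.4), whose two kernels scale as $\ell^{b-\kappa}$ and $\ell^b$. Let $\ell\to\infty$ and then $\vartheta\to0$. By (2.5),
$$\ell^{-\kappa-b}\,\partial_1\mathcal F\longrightarrow-\iint k\,d\Delta_*\,d\Delta_*-2\int U_{(1-\chi_0)x^b}\,d\Delta_*,$$
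where $k$ and $\chi_0$ are now taken at $\ell=1$.

The double integral equals $2\int\psi f_{\Delta_*}d\Delta_*$. It vanishes, since $\psi$ is supported in $(1,\infty)$. By the symmetry of $w$, the remaining term equals
$$2\int_0^1x^{b-1}f_{\Delta_*}(x)\,dx>0.$$
Integration in $t_1$ gives $\mathcal F\sim-C_{n,m}|t_1|^{2\kappa/(\kappa-b)}$. With $\kappa=2\mp b$, this completes the proof of Theorem 2. ∎

### 2.4 The smoothed two point function

By (1.6), the equation $f_\eta=\partial_u\varphi$ is solved by
$$\hat\eta(p)=ip\,\hat\varphi(p)/\Upsilon(ip).$$
The function $1/\Upsilon$ is analytic for $|{\rm Re}\,s|<b$. So $\eta$ and its derivatives are $O(e^{-b|u|/2})$. Also $U_\eta=\varphi+{\rm const}$, and Parseval's formula gives $\int\eta\,\partial_u\varphi\,du=2\sigma^2$.

Work in the reference model, with $N$ a large power of $R$, and set $\mathcal L=\int\varphi(x/R)\,d\tilde h$. Cut $\eta(x/R)$ off smoothly outside $[R^{1/2},R^{3/2}]$. The potential of the discarded part has total variation $O(R^{-\gamma})$, so it is negligible by (1.12).

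Let $v$ be the remaining part divided by $H_N'$. Then $\|\psi\|_{C^3}=O(R^{-\kappa/2})$, and $\psi$ is supported on an interval of length $O(\log R)$ in $u$. By (2.3) and (1.12), the quadratic term of (2.1) tends to zero in $L^1$. Similarly,
$$\sum_iv(x_i)\,\partial_i\mathcal L\to2\sigma^2\quad\text{in }L^1.$$

Taking $O=e^{i\theta\mathcal L}$ in (2.1) gives
$$\frac d{d\theta}\mathbb Ee^{i\theta\mathcal L}=-\sigma^2\theta\,\mathbb Ee^{i\theta\mathcal L}+o(1),$$
locally uniformly in $\theta$. Hence $\mathcal L$ is asymptotically gaussian with variance $\sigma^2$.

With probability tending to one, only $O(R^\kappa)$ points contribute. By Theorem 1(i) and (1.13), passing to ${\bf P}_t$ and $H$ changes $\mathcal L$ by $O(R^CN^{-\gamma})$ in probability. This tends to zero, which proves Theorem 3. ∎

### 2.5 Conclusions

Both regimes considered in [1] are universal at the regular one-cut critical points of the $O(n)$ model. The microscopic law remembers the order $m$ and the couplings $t$, while the smoothed covariance remembers only $n$. The double scaling limit of the free energy exists for every real value of the couplings, including for irrational $b$.

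We have not obtained closed formulas for ${\bf P}_t$ or $\mathcal F$. Of the genus expansion of $\mathcal F$, only the leading behaviour stated in Theorem 2 is proved. Supports with several cuts, and the values $n=\pm2$, are not treated.

## Appendix 1. Solutions of the saddle point equation

These solutions are of the type found in [4,5]. We verify the properties used above.

**The cut $[0,1]$.** Write $\lambda=1/\cosh\tau$, and for $j\ge0$ set
$$\rho_{2j+1}=\lambda^{2j}\sinh((1-b)\tau),\qquad \rho_{2j+2}=\lambda^{2j+1}\sinh(b\tau).$$
These densities are positive. Since $e^\tau=(1+\sqrt{1-\lambda^2})/\lambda$, the primitive of $\rho_k$ is a series in the powers $\lambda^{s_l}$ with $l\ge k$, and its first coefficient is positive.

Put $-1/z=\cosh\sigma$ with $|{\rm Im}\,\sigma|<\pi$. The functions
$$\Omega_{2j+1}=z^{2j}\cosh((1-b)\sigma),\qquad \Omega_{2j+2}=z^{2j+1}\cosh(b\sigma)$$
are analytic off $[0,1]$. We have $\sigma=\tau\pm i\pi$ at $z=\lambda\pm i0$, and $\sigma=\tau$ at $z=-\lambda$. Hence
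$$\Omega_k(\lambda\pm i0)+c\,\Omega_k(-\lambda)=\pm i\sin(\pi b)\,\rho_k(\lambda).$$
The singularity at $0$ is $O(|z|^{b-1})$. It follows that
$$\int_0^1\frac{\rho_k(\mu)\,d\mu}{z-\mu}=\frac\pi{\sin\pi b}\big(p_k(z)-\Omega_k(z)\big),$$
where $p_k$ is a polynomial of degree $k-1$ with positive leading coefficient.

So $\rho_k$ solves (1.2) with
$$\tfrac12V'(\lambda)=\frac\pi{\sin\pi b}\big(p_k(\lambda)+c\,p_k(-\lambda)\big).$$
This potential has degree exactly $k$, because $|c|<1$. Linearity now defines $\rho_V$ for every polynomial $V$.

For $\lambda=1/\cos\phi>1$, the same calculation gives the left side of (1.2) as $-\pi\lambda^{2j}\sin((1-b)\phi)$ or $-\pi\lambda^{2j+1}\sin(b\phi)$. This is the formula stated in Section 1, and it is negative. Therefore the normalized density $\rho_m+\rho_{m+1}$ defines a critical potential of order $m$, for any $\Lambda$. The $W_k$ of the reference family are obtained by solving a triangular system, and then adding a multiple of $\rho_{m+1}$ to cancel the mass.

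Conversely, an equilibrium density with support $[0,1]$ which is bounded near $1$ must equal $\rho_V$. The function $\sinh((1-b)\sigma)/(z\sinh\sigma)$ yields a positive solution for $V=0$, namely $\cosh((1-b)\tau)/\sqrt{1-\lambda^2}$. By (A.1) below, two solutions of finite energy differ by a multiple of it. Boundedness near $1$ forces this multiple to vanish.

**The cut $[1,\infty)$.** Let $\nu=\kappa-1=1\mp b$, and set $\Omega=\cosh(\nu\sigma)$ with $-z=\cosh\sigma$. Let $\Omega_\infty$ consist of the terms in $(-z)^\nu$ and $(-z)^{b-1}$ of its expansion at infinity. Then $\Omega-\Omega_\infty=O(|z|^{-1-b})$.

Thus $\pi(\Omega-\Omega_\infty)/\sin\pi\nu$ is the Cauchy transform of a signed measure of mass zero. Its density is
$$\sinh(\nu\,{\rm arccosh}\,x)\,{\bf 1}_{x>1}-\tfrac12(2x)^\nu+\tfrac12a'(2x)^{b-1},$$
where $a'=1$ for $m=2$ and $a'=\nu$ for $m=3$.

Since $\cos\pi\nu=\cos\pi(b-1)=-c$, the force of this measure vanishes for $x\ge1$. For $x<1$ it equals $\pi x\sin(\nu\arccos x)>0$. Dividing by $2^{\nu-1}/\kappa$ gives $d\Delta_*$, and the two power terms give $-dH_*$.

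## Appendix 2. The largest eigenvalue

For $1<L<\Lambda$, we show that
$$\mathbb E\big[e^{\lambda_N};\ \lambda_N\ge L\big]\le e^{-c_1N}\qquad\text{for some }c_1>0.$$

For a signed measure of mass zero and finite energy, the Fourier representation of the logarithm gives
$$-\iint w\,d\eta\,d\eta=\int_0^\infty\Big[(1-c)\Big(\int\cos p\lambda\,d\eta\Big)^2+(1+c)\Big(\int\sin p\lambda\,d\eta\Big)^2\Big]\frac{dp}p. \tag{A.1}$$
Together with conditions 1 and 2, this shows that $\rho_V$ is the unique minimizer of $\int V\,d\mu-\iint w\,d\mu\,d\mu$.

The kernel of this functional is lower semicontinuous, including at the origin. It is bounded below, and grows at least linearly if $\Lambda=\infty$. Also $\rho_V$ has finite entropy.

The standard Laplace estimate ([18], [20, §2.6]) uses only these properties. One truncates the kernel for the upper bound, and applies Jensen's inequality with $\rho_V^{\otimes N}$ for the lower bound on $Z$. It shows that the empirical measure leaves any fixed neighbourhood of $\rho_V$ with probability at most $e^{-c_2N^2}$. The neighbourhood may also control $\int\log(1+\lambda)\,d\mu$, and the estimate is unaffected by a factor $e^{\lambda_N}$.

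Now regard the eigenvalues as unordered, and fix all but one, with empirical measure in a small such neighbourhood. Let $E_0$ be the constant value of $\int w\rho_V-V/2$ on $[0,1]$. Upper semicontinuity, condition 2 and the growth of $V$ give
$$\sum_jw(\lambda,\lambda_j)-\tfrac12NV_N(\lambda)\le N(E_0-2c_3\lambda)\qquad(\lambda\ge L).$$
Jensen's inequality with the uniform measure on $[1/4,3/4]$ bounds the conditional normalization below by $e^{\beta N(E_0-c_3)}$. Integrating over $\lambda\ge L$ and summing over the $N$ eigenvalues proves the claim.

## Appendix 3. The circular ensemble

For the circular $\beta$-ensemble with angles $\theta_1,\dots,\theta_{\mathcal N}$, let
$$\Psi(\theta)=\sum_j{\rm Im}\log\big(1-e^{i(\theta_j-\theta)}\big).$$
The Selberg integral gives, for real $a$ [19],
$$\mathbb Ee^{a\Psi(\theta)}=\prod_{j=0}^{\mathcal N-1}\prod_{l\ge1}\Big(1+\frac{a^2}{(2l+\beta j)^2}\Big)\le e^{Ca^2\log\mathcal N}.$$

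The number of points in an arc, minus its mean, is the difference of two values of $\Psi/\pi$. Apply Chernoff's bound at $\mathcal N$ equally spaced angles, and use the monotonicity of the counting function between them. For any fixed $A$, all arcs then have discrepancy $O(\log N)$ outside probability $N^{-A-2}$. This event is invariant under rotations, so it gives the bound on $\mathcal B_r$ used in Section 1.2.

## References

[1] B. Eynard, *Eigenvalue distribution of large random matrices, from one matrix to several coupled matrices*, cond-mat/9707005.

[2] E. Brézin, A. Zee, Nucl. Phys. B402 (1993) 613.

[3] M. Gaudin, I. Kostov, Phys. Lett. B220 (1989) 200; I. Kostov, Mod. Phys. Lett. A4 (1989) 217.

[4] I. Kostov, M. Staudacher, Nucl. Phys. B384 (1992) 459.

[5] B. Eynard, J. Zinn-Justin, Nucl. Phys. B386 (1992) 558.

[6] B. Eynard, C. Kristjansen, *Exact solution of the O(n) model on a random lattice*, hep-th/9506193.

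[7] G. Borot, A. Guionnet, K. Kozlowski, *Large-N asymptotic expansion for mean field models with Coulomb gas interaction*, IMRN (2015).

[8] G. Akemann, P. Damgaard, U. Magnea, S. Nishigaki, hep-th/9609174; A. Kuijlaars, M. Vanlessen, math-ph/0305044.

[9] T. Claeys, A. Kuijlaars, *Universality in unitary random matrix ensembles when the soft edge meets the hard edge*, Contemp. Math. 458 (2008).

[10] J. Ramírez, B. Rider, *Diffusion at the random matrix hard edge*, Comm. Math. Phys. (2009); B. Rider, P. Waters, *Universality of the stochastic Bessel operator*, Probab. Theory Relat. Fields (2019).

[11] P. Forrester, M. Kieburg, *Relating the Bures measure to the Cauchy two-matrix model*, Comm. Math. Phys. (2016).

[12] A. Borodin, *Biorthogonal ensembles*, Nucl. Phys. B536; A. Kuijlaars, L. Molag, Nonlinearity (2019); D. Wang, L. Zhang, J. Funct. Anal. (2022); D. Wang, S.-X. Xu, *Hard to soft edge transition for the Muttalib–Borodin ensembles with integer parameter θ*.

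[13] R. Holley, Comm. Math. Phys. 36 (1974) 227; C. Preston, ibid. 233; S. Karlin, Y. Rinott, J. Multivariate Anal. 10 (1980) 467.

[14] L. Erdős, H.-T. Yau, *Gap universality of generalized Wigner and β-ensembles*, J. Eur. Math. Soc. (2015).

[15] M. Shcherbina, J. Math. Phys. 55 (2014); F. Bekerman, A. Figalli, A. Guionnet, *Transport maps for β-matrix models and universality*, Comm. Math. Phys. (2015).

[16] B. Laslier, F. Toninelli, *Lozenge tilings, Glauber dynamics and macroscopic shape*, Comm. Math. Phys. (2015); A. Aggarwal, *Universality for lozenge tiling local statistics*, Ann. of Math. (2023).

[17] T. Claeys, A. Kuijlaars, *Universality of the double scaling limit in random matrix models*, math-ph/0501074.

[18] K. Johansson, Duke Math. J. 91 (1998) 151.

[19] J. Keating, N. Snaith, Comm. Math. Phys. 214 (2000) 57; P. Bourgade, A. Nikeghbali, A. Rouault, *Circular Jacobi ensembles and deformed Verblunsky coefficients*, IMRN (2009).

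[20] G. Anderson, A. Guionnet, O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press (2010).
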